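# A short proof of the optimal rate in the entropic central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be a probability density on $\mathbb R^m$ with mean zero, identity covariance, finite Fisher information $I$ and finite fourth moment $M$. We prove that the normalized sum of $N$ independent samples from $\rho$ has relative entropy at most $250\,mI^2M/N$ with respect to the standard Gaussian. This gives the main theorem of Carlen and Soffer for every $N$, with an explicit constant. The proof uses de Bruijn's formula, integration by parts and the Cauchy–Schwarz inequality, applied to one second order Taylor remainder.

## Section 1. Introduction, Notation, Main Theorem

Repeated rescaled convolution drives a density of mean zero and unit variance to the Gaussian. Barron [Bar] showed that the relative entropy then tends to zero, provided it is ever finite; see also [CS1]. The main theorem of Carlen and Soffer [CS2] states that it is $O(1/N)$ for $N=2^n$ summands, if the Fisher information and the fourth moment are finite. Their argument goes through propagation of localization, an entropy production inequality, and the stitching of Gaussian tails onto the density. Here we give a short, independent proof.

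Under a spectral gap assumption, the rate $1/N$ is due to Artstein, Ball, Barthe and Naor [ABBN] and to Johnson and Barron [JB]. Multidimensional versions appeared recently in [DWX, Mai]. Stein kernels, when they exist and are square integrable, give $(\ln N)/N$ for finite Fisher information [LNP, CFP]. These assumptions exclude, for example, a density on the line with a gap in its support.

Without such assumptions the rate was proved by Bobkov, Chistyakov and Götze [BCG1, BCG2]. They need only finite entropy in place of finite Fisher information, and [BCG1] gives exact asymptotics; the analogue for Fisher information is in [BCG3]. Those proofs rest on Edgeworth expansions, either in a nonuniform local limit theorem or for the characteristic function and its derivatives. They also require separate estimates for the centre and the tails of the density.

We need no such expansion, and no pointwise bound on any density. We estimate the Fisher information along the Ornstein–Uhlenbeck flow by writing it in terms of the Taylor remainder of a function of one summand. The remainder is controlled as follows:

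*The two derivatives are integrated by parts against two disjoint blocks of the other summands, while the displacement of the summand is absorbed by the Gaussian noise.*

At time $t$ this handles displacements $\Delta$ with $|\Delta|^2\le 2Nt$. Each displacement is too large only for a time $|\Delta|^2/2N$, during which it costs about $|\Delta|^2$. This accounts for both the fourth moment and the rate.

Several ingredients are borrowed. Projection onto a single summand is the method of [JB]. The closest earlier argument is that of Bonis [Bon] for Wasserstein distances. He resamples one summand, as in Stein's method, and truncates at a time dependent level of order $\sqrt{Nt}$ for small $t$. There all derivatives fall on the Gaussian. This produces an infinite series in negative powers of $e^{2t}-1$, whose square root is then integrated. Putting the derivatives on the summands lets us stop at second order and integrate the information itself.

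We now fix notation. Let $g$ be the standard Gaussian density on $\mathbb R^m$, and let $G$ have density $g$ and be independent of all other variables. For a random vector $V$ write $\|V\|=(E|V|^2)^{1/2}$. A density is **normalized** if it has mean zero and identity covariance. The relative entropy, Fisher information and relative Fisher information are

$$
D(\rho)=\int\rho\ln\frac{\rho}{g},\qquad I(\rho)=4\int|\nabla\sqrt\rho|^2,\qquad J(\rho)=\int\Big|\nabla\ln\frac\rho g\Big|^2\rho .
$$

Let $X$ have a normalized density $\rho$ with $I=I(\rho)<\infty$. Then $\nabla\rho=2\sqrt\rho\,\nabla\sqrt\rho$, and the score $\xi=-(\nabla\rho/\rho)(X)$ satisfies $\|\xi\|^2=I$. Write $\partial_v=v\cdot\nabla$. For smooth $u$ with bounded gradient, integration by parts gives

$$
E\,\partial_vu(X)=E[u(X)\,v\cdot\xi]. \tag{1.1}
$$

In particular $E\xi=0$ and $E[X\cdot\xi]=m$. Hence $\|X-\xi\|^2=I-m$, and so $I\ge m$.

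If $Z$ has density $\sigma$, let $P_t^*\sigma$ be the density of $e^{-t}Z+(1-e^{-2t})^{1/2}G$. It is smooth and positive for $t>0$. We use one half of de Bruijn's classical formula [Sta, Bar], and include its standard proof.

**Lemma 1.1.** *If the density $\sigma$ has finite second moment, then*

$$
D(\sigma)\le\int_0^\infty J(P_t^*\sigma)\,dt .
$$

*Proof.* Write $\sigma_t=P_t^*\sigma=h_tg$. Differentiating the Gaussian kernel gives $\partial_t\sigma_t=\operatorname{div}(g\nabla h_t)$, where $g\nabla h_t=\nabla\sigma_t+x\sigma_t$ is bounded in $W^{1,1}$, locally uniformly in $t>0$. In $L^1$, $\sigma_t$ tends to $\sigma$ as $t\to0$ and to $g$ as $t\to\infty$.

Take $\chi\in C_c(0,\infty)$ with $0\le\chi\le1$. Define $\Phi$ by $\Phi(1)=\Phi'(1)=0$ and $\Phi''(s)=\chi(s)/s$. Since $\Phi'$ is bounded,

$$
-\frac{d}{dt}\int\Phi(h_t)g=\int\Phi''(h_t)|\nabla h_t|^2g\le J(\sigma_t),
$$

and integration in $t$ gives $\int\Phi(\sigma/g)g\le\int_0^\infty J(\sigma_t)\,dt$. Let $\chi\uparrow1$, so that $\Phi(s)\uparrow s\ln s-s+1$. ∎

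We also recall the Csiszár–Kullback–Pinsker inequality,

$$
\|\sigma-g\|_{L^1}^2\le2D(\sigma). \tag{1.2}
$$

Let $X_1,\dots,X_N$ be independent with density $\rho$, and let $\rho_N$ be the density of

$$
Z=N^{-1/2}(X_1+\dots+X_N).
$$

For $N=2^n$ this is the $n$-th iterate of the rescaled convolution map $\rho\mapsto\rho\circledast\rho$.

**Main Theorem (Optimal rate).** *Let $\rho$ be a normalized density on $\mathbb R^m$ with*

$$
I=I(\rho)<\infty,\qquad M=\int|x|^4\rho(x)\,dx<\infty .
$$

*Then for every $N\ge1$,*

$$
0\le D(\rho_N)\le\frac{250\,mI^2M}{N},\qquad \|\rho_N-g\|_{L^1}\le\frac{23\,I\sqrt{mM}}{\sqrt N}.
$$

From now on $\rho$ is normalized and $I<\infty$. The fourth moment enters only in the final integration over time.

## Section 2. Projection on One Summand I – The Taylor Remainder

Fix $N\ge1$ and $t>0$, and put

$$
a=e^{-t},\qquad b=(1-e^{-2t})^{1/2},\qquad W=aZ+bG .
$$

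Thus $W$ has density $P_t^*\rho_N$. A **test field** is a map $\phi\in C_c^\infty(\mathbb R^m;\mathbb R^m)$ with $\|\phi(W)\|\le1$. We have

$$
J(P_t^*\rho_N)^{1/2}=\sup_\phi\,E\big[W\cdot\phi(W)-\operatorname{div}\phi(W)\big], \tag{2.1}
$$

the supremum being over test fields. Indeed, after integration by parts the expectation equals $E[s(W)\cdot\phi(W)]$, where $s=\nabla\ln(P_t^*\rho_N/g)$. Normalized smooth cutoffs of $s$ approach the supremum.

Fix a test field $\phi$. Let $W_x$ be $W$ with $X_1$ replaced by the point $x$, and define

$$
f(x)=\sqrt N\,E\phi(W_x),\qquad \omega(x)=\|\phi(W_x)\| .
$$

Then $f$ is smooth, and it is bounded together with its derivatives. Let $X,Y$ be independent with density $\rho$. Note that $\|\omega(X)\|=\|\phi(W)\|\le1$. Set

$$
\Delta=Y-X,\qquad T=f(Y)-f(X)-(\Delta\cdot\nabla)f(X).
$$

**Lemma 2.1.**

$$
E\big[W\cdot\phi(W)-\operatorname{div}\phi(W)\big]
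=a\,E\big[X\cdot f(X)-\operatorname{div}f(X)\big]
=a\,E[Y\cdot T]. \tag{2.2}
$$

*Proof.* Gaussian integration by parts gives $E[bG\cdot\phi(W)]=b^2E\operatorname{div}\phi(W)$. The left side of (2.2) is therefore

$$
a\,E[Z\cdot\phi(W)]-a^2E\operatorname{div}\phi(W).
$$

By symmetry of the summands, $E[Z\cdot\phi(W)]=\sqrt N\,E[X_1\cdot\phi(W)]=E[X\cdot f(X)]$. By the chain rule, $\operatorname{div}f(x)=a\,E\operatorname{div}\phi(W_x)$. This proves the first equality.

Since $Y$ is normalized and independent of $X$,

$$
E[Y\cdot f(X)]=0,\qquad E[Y\cdot(\Delta\cdot\nabla)f(X)]=E\operatorname{div}f(X).
$$

Together with $E[Y\cdot f(Y)]=E[X\cdot f(X)]$, this proves the second. ∎

## Section 3. Projection on One Summand II – Variance and Derivatives

The first bound is the familiar variance inequality for the projection on one summand [DKS, JB].

**Lemma 3.1.** *We have $\|f(X)-Ef(X)\|\le1$, and hence $\|f(Y)-f(X)\|\le\sqrt2$.*

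*Proof.* Let $H=N^{-1/2}\sum_{i=1}^N\big(f(X_i)-Ef(X)\big)$, so that $\|H\|=\|f(X)-Ef(X)\|$. Since $E[\phi(W)\mid X_i]=N^{-1/2}f(X_i)$, we get

$$
\|H\|^2=E[\phi(W)\cdot H]\le\|H\| . \qquad ∎
$$

The next lemma takes the place of a spectral gap. The averaging of scores in its proof goes back to Stam and Blachman [Sta, Bla]. Placing one derivative on each factor of a convolution is also a known device; see [BCG3, Bob].

**Lemma 3.2.** *Let $N\ge3$. For all $x,v,z\in\mathbb R^m$ with $|z|^2\le2Nt$,*

$$
|\partial_vf(x)|\le2\sqrt I\,|v|\,\omega(x), \tag{3.1}
$$

$$
|\partial_v^2f(x+z)|\le\frac{8I}{\sqrt N}\,|v|^2\,\omega(x). \tag{3.2}
$$

*Proof.* Let $\xi_i$ be the score of $X_i$. For $i\ge2$, the variable $W_x$ depends on $x$ and $X_i$ only through $x+X_i$. So a derivative in $x$ may be taken in $X_i$ instead, and then removed by (1.1), the other variables being held fixed. Doing this once, and then again with a different index $j\ge2$, gives

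$$
\partial_vf(x)=\sqrt N\,E[\phi(W_x)(v\cdot\xi_i)],\qquad
\partial_v^2f(x)=\sqrt N\,E[\phi(W_x)(v\cdot\xi_i)(v\cdot\xi_j)].
$$

Choose disjoint sets $A,B\subset\{2,\dots,N\}$, each of size $k=\lfloor(N-1)/2\rfloor\ge N/4$. Averaging over $i\in A$ and $j\in B$, we obtain

$$
\partial_vf(x)=\sqrt N\,E[\phi(W_x)U],\qquad \partial_v^2f(x)=\sqrt N\,E[\phi(W_x)UV],
$$

where

$$
U=\frac1k\sum_{i\in A}v\cdot\xi_i,\qquad V=\frac1k\sum_{j\in B}v\cdot\xi_j .
$$

The scores are independent and centered, so $\|U\|^2=\|V\|^2\le4I|v|^2/N$. Now (3.1) follows from the Cauchy–Schwarz inequality.

Replacing $x$ by $x+z$ in $W_x$ is the same as replacing $G$ by $G+y$, where

$$
y=\frac{az}{b\sqrt N},\qquad |y|^2=\frac{|z|^2}{N(e^{2t}-1)}\le1 .
$$

A translation in the Gaussian integral therefore gives

$$
\partial_v^2f(x+z)=\sqrt N\,E[\phi(W_x)\,UVL],\qquad L=e^{y\cdot G-|y|^2/2}.
$$

The variables $U,V,L$ are independent, and $\|L\|=e^{|y|^2/2}\le2$. Thus $\|UVL\|\le8I|v|^2/N$, and the Cauchy–Schwarz inequality gives (3.2). ∎

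## Section 4. How to do without a spectral gap

We split the remainder according to the size of $\Delta$. Let $F_t$ be the event $\{|\Delta|^2>2Nt\}$.

**Proposition 4.1 (Information along the flow).** *For $N\ge3$ and $t>0$,*

$$
J(P_t^*\rho_N)\le3e^{-2t}\,E\Big[\frac{16mI^2}{N}|\Delta|^4\,\mathbf 1_{F_t^c}+\big(4mI|\Delta|^2+2|Y|^2\big)\mathbf 1_{F_t}\Big]. \tag{4.1}
$$

*Proof.* Off $F_t$, apply Taylor's formula and (3.2) with $x=X$, $v=\Delta$ and $z=\theta\Delta$, $0\le\theta\le1$. This gives

$$
|T|\le\frac{4I}{\sqrt N}|\Delta|^2\omega(X).
$$

On $F_t$, the triangle inequality and (3.1) give

$$
|T|\le2\sqrt I\,|\Delta|\,\omega(X)+|f(Y)-f(X)| .
$$

Since $X$ and $Y$ are independent, $\|\omega(X)Y\|\le\sqrt m$. By the Cauchy–Schwarz inequality and Lemma 3.1,

$$
E[Y\cdot T]\le\frac{4I\sqrt m}{\sqrt N}\,\big\||\Delta|^2\mathbf 1_{F_t^c}\big\|
+2\sqrt{mI}\,\|\Delta\mathbf 1_{F_t}\|+\sqrt2\,\|Y\mathbf 1_{F_t}\| .
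$$

The right side does not depend on $\phi$. Insert it in (2.2) and (2.1), and square, using $(\alpha+\beta+\gamma)^2\le3(\alpha^2+\beta^2+\gamma^2)$. ∎

**Proof of the Main Theorem.** Let $N\ge3$. We integrate (4.1) over $t$, using

$$
\int_0^\infty e^{-2t}dt=\frac12,\qquad \int_0^\infty\mathbf 1_{F_t}\,dt=\frac{|\Delta|^2}{2N}.
$$

Lemma 1.1 then gives

$$
D(\rho_N)\le\frac{3}{2N}\Big((16mI^2+4mI)\,E|\Delta|^4+2\,E\big[|Y|^2|\Delta|^2\big]\Big).
$$

Since $M\ge m^2$,

$$
E|\Delta|^4=2M+2m^2+4m\le8M,\qquad E\big[|Y|^2|\Delta|^2\big]=M+m^2\le2M .
$$

As $I\ge m\ge1$, we conclude that

$$
D(\rho_N)\le\frac32(128+32+4)\frac{mI^2M}{N}\le\frac{250\,mI^2M}{N}.
$$

For $N\le2$, (1.1) and Lemma 3.1 give

$$
E\big[X\cdot f(X)-\operatorname{div}f(X)\big]=E\big[(X-\xi)\cdot(f(X)-Ef(X))\big]\le\sqrt I .
$$

Hence $J(P_t^*\rho_N)\le e^{-2t}I$ by (2.1) and (2.2), and $D(\rho_N)\le I/2\le I/N$ by Lemma 1.1.

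Finally, (1.2) gives both $D(\rho_N)\ge0$ and the $L^1$ bound. ∎

**Remark (Sharpness).** As is well known, neither power of $N$ can be improved under these hypotheses. Take $m=1$ and $\kappa=EX^3\ne0$, for example a normalized Gamma density of shape $3$. Then

$$
N\ln Ee^{iX/\sqrt N}=-\frac12-\frac{i\kappa}{6\sqrt N}+O(1/N).
$$

Since $E\sin G=0$,

$$
\sqrt{2D(\rho_N)}\ge\|\rho_N-g\|_{L^1}\ge|E\sin Z|=\frac{e^{-1/2}|\kappa|}{6\sqrt N}+O(1/N).
$$
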